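\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,textwidth=16cm,textheight=24cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iid}{{\rm i.i.d.}}

\begin{document}

\title{Rate-optimal estimation and dominance tests\\ for all linear combinations of risks simultaneously}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
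Whether pooling \iid\ risks makes a loss stochastically larger is a question about the distribution functions of their linear combinations. Lando and Oliveira estimate these functions by plug-in, and obtain a Gaussian limit and a bootstrap test for a fixed continuous distribution and fixed weights. We remove these restrictions. For every distribution on the line, the plug-in estimator based on $n$ observations recovers the distribution functions of all linear combinations of $s$ risks simultaneously, with a sub-Gaussian error of order $\sqrt{s/n}$. There is no logarithmic factor, and this order is minimax. The Gaussian approximation holds uniformly over distributions and weights if and only if $s=o(n)$, and the bootstrap is valid in the same range. We deduce tests for arbitrary families of dominance relations, with uniform control of the size over the whole null hypothesis and with the optimal separation rate.
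\end{abstract}

\section{Introduction}

Diversification can be harmful when risks have no finite mean. \cite{CEW} showed that, for \iid\ Pareto risks with infinite mean, every convex combination is stochastically larger than a single risk. Larger classes of distributions, and comparisons between weight vectors ordered by majorization, were considered by \cite{ALO}, \cite{CHSZ} and \cite{LM}, among others. The conclusions in this literature typically concern infinitely many weight vectors at once, and pools of any size.

\cite{LO} turned such comparisons into a statistical problem. Let $F_\theta$ be the distribution function of $\theta_1X_1+\cdots+\theta_sX_s$, where the $X_i$ are \iid\ with law $F$, and let $\F_{n,\theta}$ be its plug-in estimator from $n$ observations. Their Theorem~12 gives a Gaussian limit for $\sqrt n(\F_{n,\theta}-F_\theta)$ when $F$ is continuous and $F$, $s$ and $\theta\in(0,\infty)^s$ are fixed. From it they derive a Cauchy-calibrated test and a bootstrap test for one pair of weight vectors. This theory does not cover a hypothesis about all convex combinations, weights selected from the data, or atoms. Nor does it say how large $s$ may be. The argument behind their Proposition~10 bounds the estimation error by a quantity of order $s/\sqrt n$, while their insurance application uses $s=100$ with $\sqrt n$ close to $150$.

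Several earlier results bear on large $s$. With equal weights, $\F_{n,\theta}$ is the $s$ out of $n$ bootstrap law of the mean \citep{BGZ,CR}; \cite{LZ} study it for collective risks with more than two moments. For one prescribed weight vector and sampling without replacement, the blocking argument of \cite{Hoe} gives an error of order $\sqrt{s/n}$, as in the analysis of subsampling by \cite{RS}. Making that argument simultaneous in $\theta$ through the VC dimension of half-spaces leads back to $s/\sqrt n$. Uniform estimation under product distributions is studied by \cite{GHTZ} and \cite{HMS}. The former paper is the closest to our first result: for monotone problems it obtains a sample size linear in the dimension, up to logarithms. Its argument adapts to half-spaces, so we regard the simultaneous rate $\sqrt{s/n}$ \emph{up to logarithmic factors} as known. Finally, \cite{SCK} give Gaussian and bootstrap approximations for high-dimensional vectors of $U$-statistics of growing order, under a non-degeneracy condition and with errors that depend on the number of statistics.

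This paper determines the exact rate, and the exact range of $s$ for the Gaussian approximation, with no assumption on $F$ or on the weights. Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:smooth} contains the main tool: the $m$ largest summands smooth the estimation error in the next one by a factor $m^{-1/2}$, uniformly in the weights. In Section~\ref{sec:est} we prove the main results, an inequality of Dvoretzky--Kiefer--Wolfowitz type for all linear combinations (Theorem~\ref{thm:dkw}) and a uniform Gaussian and bootstrap approximation for $s=o(n)$ (Theorem~\ref{thm:gauss}). The Cauchy distribution shows that neither the rate nor the range can be improved. Section~\ref{sec:test} applies these results to testing. The proofs are collected in the Appendix.

\section{Notation and preliminaries}\label{sec:prelim}

Let $X,X_1,X_2,\ldots$ be \iid\ with an arbitrary cumulative distribution function (CDF) $F$. Finite signed measures are identified with their distribution functions. For such a measure $G$, we write $|G|$ for its variation, $\widehat G$ for its Fourier transform, and $G^{[\lambda]}$ for its image under $x\mapsto\lambda x$. For $\theta\in\R^s$, put
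$$
G_\theta=G^{[\theta_1]}*\cdots*G^{[\theta_s]}.
$$
Weights may be negative or zero, so shorter vectors are included by padding with zeros. The empirical CDF of a sample of size $n$ from $F$ is $\F_n$, and that of a bootstrap sample of size $n$ from $\F_n$ is $\F_n^b$. We set $\F_{n,\theta}=(\F_n)_\theta$ and $\F^b_{n,\theta}=(\F^b_n)_\theta$.

Let $\mathcal D_0$ be the space of c\`adl\`ag functions vanishing at $\pm\infty$. For $V\in\mathcal D_0$, define $V^{[\lambda]}(x)$ as $V(x/\lambda)$, $0$ or $-V((x/\lambda)-)$, according as $\lambda>0$, $\lambda=0$ or $\lambda<0$. This agrees with the previous definition for measures of total mass zero. With $V*K=\int V(\cdot-t)\,dK(t)$, set
$$
L'_\theta(V)=\sum_{j=1}^sV^{[\theta_j]}*F_{\theta_{-j}},\qquad \HH^F_\theta=L'_\theta(\B_F),
$$
where $\theta_{-j}$ omits the $j$-th coordinate, $\B$ is a Brownian bridge and $\B_F=\B\circ F$. For positive weights, $\HH_\theta^F$ is the limit process of \cite{LO}. Since $\B_F$ has the same covariance as $\I_{[X,\infty)}-F$, Fubini's theorem gives
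\begin{equation}\label{eq:cov}
\operatorname{Cov}\big(\HH^F_\theta(x),\HH^F_\eta(y)\big)=\operatorname{Cov}\big(f_{\theta,x}(X),f_{\eta,y}(X)\big),
\qquad f_{\theta,x}(u)=\sum_{j=1}^sF_{\theta_{-j}}(x-\theta_ju).
\end{equation}

We denote by $L_0^2(F)$ the centred functions in $L^2(F)$, with norm $\|\cdot\|_2$, and put $V_a(x)=\int_{(-\infty,x]}a\,dF$ for $a\in L_0^2(F)$. For $v:[0,1]\to\R$ and $t>0$, let
$$
\omega_v(t)=\sup\{|v(u)|:\min(u,1-u)\le t\}.
$$
The letters $C,c$ denote positive absolute constants that may change from line to line. Probability spaces are complete, and expectations are outer expectations where necessary.

We use two classical results. The first is the concentration inequality of \cite{Ess}; see also \citet[Chapter~III]{Pet}. If $S$ is compound Poisson with L\'evy measure $\nu$, then, for every $b>0$,
\begin{equation}\label{eq:esseen}
\sup_xP(|S-x|\le b)\le C\Big(\int\min(y^2/b^2,1)\,d\nu(y)\Big)^{-1/2}.
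\end{equation}
The second is Theorem~1 of \cite{MvZ}. The empirical CDF $\U_n$ of $n$ independent uniform variables and a Brownian bridge $\B$ can be constructed together so that $v_n(u)=\U_n(u)-u-n^{-1/2}\B(u)$ satisfies
\begin{equation}\label{eq:mvz}
P\big(n\,\omega_{v_n}(d/n)>C\log d+x\big)\le Ce^{-cx},\qquad 1\le d\le n,\quad x\ge0.
\end{equation}
The case $d=n$ implies the same bound for $d>n$.

\section{Smoothing without distributional assumptions}\label{sec:smooth}

Order the weights by decreasing absolute value, and replace $F$ by $\F_n$ one summand at a time, starting from the last. The error made in the $(m+1)$-th summand is then convolved with $m$ copies of $F$ that carry larger weights. The next definition records what we need to know about such convolutions.

Let $Y=X_1-X_2$ and $\delta(t)^2=1-|\widehat F(t)|^2=E(1-\cos tY)$. Put $\Lambda(x)=(1-|x|)_+$. For $b>0$, the probability density $\kappa_b(t)=(1-\cos bt)/(\pi bt^2)$ has Fourier transform $\Lambda(\cdot/b)$. If $S_m$ is compound Poisson with L\'evy measure $(m/4)P_Y$, where $P_Y$ is the law of $Y$, set
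$$
q_m(b)=E\Lambda(S_m/b)=\int e^{-m\delta(t)^2/4}\kappa_b(t)\,dt.
$$

\begin{definition}
For an integer $m\ge0$, let $\K_m$ be the class of signed measures $K$ such that $|K|(\R)\le1$ and, for every $b>0$,
$$
\sup_x|K|([x,x+b])\le2q_m(b),\qquad\int|\widehat K(t)|\,\kappa_b(t)\,dt\le q_m(b).
$$
For $V\in\mathcal D_0$, define the seminorms
$$
\|V\|_{(m)}=\sup_{K\in\K_m}\Big|\int V\,dK\Big|,\qquad N_s(V)=\sum_{m=0}^{s-1}\|V\|_{(m)}.
$$
\end{definition}

The classes $\K_m$ decrease with $m$. Each is closed under reflection and under convolution with probability measures, hence under translation. The seminorm $N_s$ depends on $F$ but not on the weights. It controls both the estimation error and the remainder of its linearization.

\begin{proposition}\label{prop:det}
Let $G$ be a CDF, $\theta\in\R^s$, $V\in\mathcal D_0$ and $a\in L_0^2(F)$. Then
\begin{enumerate}
\item $\|G_\theta-F_\theta\|_\infty\le N_s(G-F)$ and $\|L'_\theta(V)\|_\infty\le N_s(V)$;
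\item $\|L'_\theta(V_a)\|_\infty\le\sqrt s\,\|a\|_2$;
\item $\|G_\theta-F_\theta-L'_\theta(G-F)\|_\infty\le C\big(s\|a\|_2^2+N_s(G-F-V_a)\big)$.
\end{enumerate}
\end{proposition}

A first bound on $N_s$ follows from \eqref{eq:esseen} alone.

\begin{proposition}\label{prop:crude}
If $v:[0,1]\to\R$ is bounded and $v\circ F\in\mathcal D_0$, then
$$
N_s(v\circ F)\le Cs\sum_{k\ge0}2^{-k}\omega_v(4^k/s).
$$
\end{proposition}

This suffices for the coupling errors. For the Brownian bridge itself it gives only $\sqrt s\log s$, because all the scales with $4^k\le s$ contribute equally. The following result removes the logarithm. It also shows that, after subtracting a Gaussian vector whose dimension is bounded independently of $F$ and $s$, little of the bridge is left.

\begin{proposition}\label{prop:bridge}
For every $F$ and $s\geq 1$ the following hold.
\begin{enumerate}
\item For every $p\ge1$, $\|N_s(\B_F)\|_{L^p}\le C\sqrt{ps}$.
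\item For every $\eps\in(0,1]$, there is a standard Gaussian vector $a$ in a subspace of $L_0^2(F)$ of dimension at most $2\eps^{-3}$, which is a function of $\B$, is independent of $\B_F-V_a$, and satisfies
$$
E\,N_s(\B_F-V_a)\le C\eps\sqrt{s\log(e/\eps)}.
$$
\end{enumerate}
\end{proposition}

The proof groups the scales according to the truncated variance of $Y$. Within a group this variance is nearly constant, and a Fourier argument treats the whole group at the price of one scale. From group to group, the bound \eqref{eq:esseen} improves geometrically.

\section{Estimating the distributions of all linear combinations}\label{sec:est}

Consider the largest error over all weight vectors,
$$
\Delta_{n,s}=\sup_{\theta\in\R^s}\|\F_{n,\theta}-F_\theta\|_\infty.
$$
Our first main result says that $\Delta_{n,s}$ obeys the same type of bound as the error of a single empirical CDF based on $n/s$ observations.

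\begin{theorem}\label{thm:dkw}
There is an absolute constant $c_0>0$ such that, for every CDF $F$, all $n,s\ge1$ and all $x>0$,
$$
P(\Delta_{n,s}>x)\le2\exp(-c_0\,nx^2/s).
$$
\end{theorem}

The second main result identifies the fluctuations on this scale, for the estimator and for its bootstrap version.

\begin{theorem}\label{thm:gauss}
Let $F$ be any CDF and $1\le s\le n$. The sample, the bootstrap sample and two independent Brownian bridges $\B,\B'$ can be constructed on one probability space, with $\B'$ independent of the sample, so that
\begin{enumerate}
\item $\displaystyle E\sup_{\theta\in\R^s}\Big\|\sqrt{\frac ns}\,\big(\F_{n,\theta}-F_\theta\big)-\frac1{\sqrt s}\,L'_\theta(\B_F)\Big\|_\infty\le C\Big(\frac sn\Big)^{1/10}$;
\item $\displaystyle E\sup_{\theta\in\R^s}\Big\|\sqrt{\frac ns}\,\big(\F^b_{n,\theta}-\F_{n,\theta}\big)-\frac1{\sqrt s}\,L'_\theta(\B'_F)\Big\|_\infty\le C\Big(\frac sn\Big)^{1/10}$.
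\end{enumerate}
\end{theorem}

For fixed $s$, the first assertion gives weak convergence of $\sqrt n(\F_{n,\theta}(x)-F_\theta(x))$ to $\HH^F_\theta(x)$ in $\ell^\infty(\R^s\times\R)$, for every $F$. Restricting to a continuous $F$ and one positive $\theta$ recovers the convergence in Theorem~12 of \cite{LO}. We do not claim that the exponent $1/10$ is optimal.

\subsection{The Cauchy distribution and optimality}

Let $\CC$ be the standard Cauchy CDF, so that $\CC_\theta=\CC$ for every probability vector $\theta$. Write $\mu=(\frac1s,\ldots,\frac1s)$ and $\iota=(1,0,\ldots,0)$.

\begin{proposition}\label{prop:lower}
Let $s\ge2$.
\begin{enumerate}
\item The variances of $\HH^\CC_\mu(0)$ and of $\HH^\CC_\mu(0)-\HH^\CC_\iota(0)$ are at least $s/36^2$.
\item If $n\ge s$ and $0<u\le1/72$, there is a continuous CDF $G$ such that $G^{\otimes n}$ and $\CC^{\otimes n}$ are within total variation distance $u$, and
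$$
G_\mu(0)-\CC_\mu(0)\ \ge\ G_\mu(0)-G(0)\ \ge\ \frac u{72}\sqrt{\frac sn}.
$$
\end{enumerate}
\end{proposition}

By the second assertion, every estimator of $F_\mu(0)$ makes an error of at least $u\sqrt{s/n}/144$, with probability at least $(1-u)/2$, under one of $\CC$ and $G$. Hence the rate in Theorem~\ref{thm:dkw} is minimax for $s\le n$. Up to a constant, estimating all linear combinations is no harder than estimating the law of the sample mean at one point.

The first assertion shows that the errors in Theorem~\ref{thm:gauss} cannot tend to zero uniformly in $F$ unless $s/n\to0$. Indeed, the normalized empirical processes are bounded by $\sqrt{n/s}$, whereas $\HH^\CC_\mu(0)/\sqrt s$ is Gaussian with variance bounded away from zero.

\section{Testing families of dominance relations}\label{sec:test}

Let $\PP$ be a nonempty Borel subset of $\R^s\times\R^s$. We test
$$
\mathcal H_0:\quad\sum_i\theta_iX_i\ge_{st}\sum_i\eta_iX_i\quad\text{for all }(\theta,\eta)\in\PP,
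$$
where the relation $\ge_{st}$ means $F_\theta\le F_\eta$. A single pair gives the problem of \cite{LO}. Other choices express that every convex combination of $s$ risks dominates $X$, or that dominance holds for all pairs ordered by majorization. Define
$$
T_\PP(F)=\sup_{(\theta,\eta)\in\PP}\ \sup_x\big(F_\theta(x)-F_\eta(x)\big)\ge0,
$$
so that $\mathcal H_0$ holds exactly when $T_\PP(F)=0$. Both tests below use the statistic $T_\PP(\F_n)$.

\subsection{A distribution-free test}

Put $z_\alpha=2\sqrt{\log(2/\alpha)/c_0}$.

\begin{proposition}\label{prop:free}
Let $\alpha,\beta\in(0,1)$.
\begin{enumerate}
\item The test that rejects when $\sqrt{n/s}\,T_\PP(\F_n)>z_\alpha$ has size at most $\alpha$ for every $n$. Its power is at least $1-\beta$ whenever $T_\PP(F)>(z_\alpha+z_\beta)\sqrt{s/n}$.
\item Suppose that a family $\PP_s$ is given for every $s$, and put $\alpha_s=\alpha/((k+1)(k+2))$, where $k=\lceil\log_2s\rceil$. Reject the hypothesis that $T_{\PP_s}(F)=0$ for all $s$ when $\sqrt{n/(2s)}\,T_{\PP_s}(\F_n)>z_{\alpha_s}$ for some $s$. This test has size at most $\alpha$ for every $n$, and is consistent against every alternative.
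\end{enumerate}
\end{proposition}

The second assertion covers the property that all convex combinations, of all lengths, dominate $X$. The separation rate in the first is optimal for $2\le s\le n$ whenever $\PP$ consists of pairs of probability vectors and contains $(\mu,\iota)$. In that case $\CC\in\mathcal H_0$, so by Proposition~\ref{prop:lower} every test of size at most $\alpha$ has power at most $\alpha+u$ against some $G$ with $T_\PP(G)\ge u\sqrt{s/n}/72$.

We have not computed $c_0$. Nor do we decide whether the Cauchy critical value of \cite{LO} is valid on the whole boundary of $\mathcal H_0$. The next test depends on neither question.

\subsection{A uniformly valid bootstrap test}

We extend the bootstrap test of \cite{LO}, which follows \cite{BD}, to the family $\PP$. As in \cite{DH}, the critical value is kept above a small constant, to handle degenerate limits.

\bigskip
\noindent\textbf{The simultaneous bootstrap test:}
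{\slshape
\begin{enumerate}
\item Fix $\alpha\in(0,1)$ and an arbitrarily small $\gamma>0$.
\item Let $c_{\alpha,n}$ be the $(1-\alpha)$-quantile, conditional on the sample, of
$$
R^b=\sqrt{\frac ns}\sup_{(\theta,\eta)\in\PP}\ \sup_x\Big((\F^b_{n,\theta}-\F_{n,\theta})(x)-(\F^b_{n,\eta}-\F_{n,\eta})(x)\Big).
$$
\item Reject $\mathcal H_0$ when $\sqrt{n/s}\,T_\PP(\F_n)>\max(c_{\alpha,n},\gamma)$.
\end{enumerate}}

Let $Z=s^{-1/2}\sup_{(\theta,\eta)\in\PP}\sup_x(\HH^F_\theta(x)-\HH^F_\eta(x))$.

\begin{proposition}\label{prop:boot}
There is a constant $C_\gamma$, depending only on $\gamma$, such that the following hold for every $F$, every $\PP$, all $s\le n$ and all $\alpha,\beta\in(0,1)$.
\begin{enumerate}
\item If $F\in\mathcal H_0$, then $P(\text{reject }\mathcal H_0)\le\alpha+C_\gamma(s/n)^{1/30}$.
\item If $F_\theta=F_\eta$ for all $(\theta,\eta)\in\PP$ and $P(Z>\gamma)\ge\alpha$, then $|P(\text{reject }\mathcal H_0)-\alpha|\le C_\gamma(s/n)^{1/30}$.
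\item If $T_\PP(F)>(\max(z_\alpha,\gamma)+z_\beta)\sqrt{s/n}$, then $P(\text{reject }\mathcal H_0)\ge1-\beta$.
\end{enumerate}
\end{proposition}

Suppose again that $\PP$ consists of pairs of probability vectors and contains $(\mu,\iota)$. By Proposition~\ref{prop:lower}, the second assertion applies to $\CC$ if $\alpha<1/2$ and $36\gamma$ is at most the standard normal $(1-\alpha)$-quantile. The supremum of the rejection probability over $\mathcal H_0$ then tends to exactly $\alpha$ whenever $s=o(n)$. These guarantees concern the exact suprema and quantiles; we do not address their computation.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Let $\widetilde G=F+V_a$, the signed measure with density $1+a$ with respect to $F$. If $f=1+a$ or $f=|1+a|$, then $Ef(X)\ge1$ and $Ef(X)^2=1+\|a\|_2^2$. Hence $Ef(X)\le1+\|a\|_2^2/2$ and $\operatorname{Var}f(X)\le\|a\|_2^2$. Since $e^{\ii tX}$ has variance $\delta(t)^2$ and $|\widehat F|\le1-\delta^2/2$,
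$$
|Ef(X)e^{\ii tX}|\le\Big(1+\frac{\|a\|_2^2}2\Big)\Big(1-\frac{\delta(t)^2}2\Big)+\|a\|_2\,\delta(t)
\le\exp\Big(2\|a\|_2^2-\frac{\delta(t)^2}4\Big).
$$
Let $1\le m\le s$ and let $\lambda\in\R^m$ satisfy $|\lambda_i|\ge1$ for all $i$. Put $K=e^{-2s\|a\|_2^2}\,\widetilde G_\lambda$ and $M=e^{-2s\|a\|_2^2}\,|\widetilde G|_\lambda$, so that $|K|\le M$. By the inequality of arithmetic and geometric means, both $|\widehat K(t)|$ and $|\widehat M(t)|$ are at most
$$
\prod_{i=1}^me^{-\delta(\lambda_it)^2/4}\le\frac1m\sum_{i=1}^me^{-m\delta(\lambda_it)^2/4}.
$$
In particular $M(\R)\le1$. The integral of the right side against $\kappa_b$ is $m^{-1}\sum_iE\Lambda(\lambda_iS_m/b)\le q_m(b)$. Moreover,
$$
M([x,x+b])\le2\int\Lambda\Big(\frac{y-x-b/2}b\Big)dM(y)\le2\int|\widehat M|\,\kappa_b\le2q_m(b).
$$
Thus $K\in\K_m$. Note also that $\K_0$ contains all probability measures.

We may assume $|\theta_1|\ge\cdots\ge|\theta_s|$. Write
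$$
G_\theta-\widetilde G_\theta=\sum_{j=1}^s(G-\widetilde G)^{[\theta_j]}*\widetilde G_{(\theta_1,\ldots,\theta_{j-1})}*G_{(\theta_{j+1},\ldots,\theta_s)}.
$$
Terms with $\theta_j=0$ vanish. Every other term has the form $(G-\widetilde G)^{[\theta_j]}*K_j^{[\theta_j]}$, where $e^{-2s\|a\|_2^2}K_j\in\K_{j-1}$ by the preceding paragraph with $\lambda_i=\theta_i/\theta_j$. For $K\in\K_{j-1}$ we have $\|V^{[\theta_j]}*K^{[\theta_j]}\|_\infty\le\|V*K\|_\infty\le\|V\|_{(j-1)}$, taking left limits if $\theta_j<0$. Therefore
\begin{equation}\label{eq:tele}
\|G_\theta-\widetilde G_\theta\|_\infty\le e^{2s\|a\|_2^2}\,N_s(G-F-V_a).
\end{equation}
Taking $a=0$ proves the first inequality of assertion 1. The same termwise bound proves the second.

Next, with $A=\{\sum_i\theta_iX_i\le x\}$,
$$
\widetilde G_\theta(x)=E\Big[\I_A\prod_{i=1}^s(1+a(X_i))\Big],\qquad L'_\theta(V_a)(x)=E\Big[\I_A\sum_{i=1}^sa(X_i)\Big].
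$$
The products $\prod_{i\in I}a(X_i)$, $I\subset\{1,\ldots,s\}$, are orthogonal. The Cauchy--Schwarz inequality gives assertion 2 and, when $s\|a\|_2^2\le1$,
\begin{equation}\label{eq:bessel}
\|\widetilde G_\theta-F_\theta-L'_\theta(V_a)\|_\infty\le\big((1+\|a\|_2^2)^s-1-s\|a\|_2^2\big)^{1/2}\le s\|a\|_2^2.
\end{equation}
In this case assertion 3 follows from \eqref{eq:tele}, \eqref{eq:bessel} and assertion 1 applied to $V=G-F-V_a$. If $s\|a\|_2^2>1$, the left side of assertion 3 is at most $1+\sqrt s\|a\|_2+N_s(G-F-V_a)$, which also suffices.
\end{proof}

Propositions~\ref{prop:crude} and \ref{prop:bridge} are unaffected by translating $F$. In their proofs, and in Lemmas~\ref{lem:scales} and \ref{lem:cost}, we assume that $0$ is a median of $F$. For a given $m\ge1$, put
$$
h(b)^2=mE\min(Y^2/b^2,1),\qquad h(0)=h(0+).
$$
The function $h$ is continuous, nonincreasing, and tends to $0$ at infinity. The symmetrization inequality $P(|X|\ge b)\le2P(|Y|\ge b)$ and \eqref{eq:esseen} give
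\begin{equation}\label{eq:h}
P(|X|\ge b,\,X\ne0)\le\frac{2h(b)^2}m\quad(b\ge0),\qquad q_m(b)\le\frac C{h(b)}\quad(b>0).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:crude}]
Let $1\le m<s$, $K\in\K_m$ and $t>0$. If $t<F(y)<1-t$, then $h(|y|)^2>mt/2$ by \eqref{eq:h}. The set of such $y$, if nonempty, therefore lies in $[-b,b]$ for some $b>0$ with $h(b)^2=mt/2$. Its $|K|$-measure is at most $4q_m(b)\le C(mt)^{-1/2}$. Splitting the line according to the position of $\min(F,1-F)$ among the levels $4^k/s$, we obtain
$$
\|v\circ F\|_{(m)}\le C\sqrt{s/m}\,\sum_{k\ge0}2^{-k}\omega_v(4^k/s).
$$
Also $\|v\circ F\|_{(0)}\le\|v\|_\infty\le2\sqrt s\,2^{-k}\omega_v(4^k/s)$ for the least $k\ge0$ with $4^k\ge s$. Summing over $m$ finishes the proof.
\end{proof}

We now define the groups of scales. Fix $m\ge1$ with $h(0)>1$, and let $k_*$ satisfy $2^{k_*}<h(0)\le2^{k_*+1}$. Choose $b_0>\cdots>b_{k_*}>0$ with $h(b_k)=2^k$, and set $b_{k_*+1}=0$. The numbers
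$$
\sigma_k=2^kb_k=\big(mE\min(Y^2,b_k^2)\big)^{1/2},\qquad0\le k\le k_*,
$$
are nonincreasing. Put two indices in the same group when they have the same value of $\lfloor\log_2\sigma_k\rfloor$. The groups are intervals of indices. Number them consecutively from $0$, and let $g(k)$ be the number of the group containing $k$. Then
\begin{equation}\label{eq:groups}
g(k)\le k,\qquad g(k-1)\ge g(k)-1,\qquad\sigma_k/\sigma_l\le2^{1+g(l)-g(k)}\quad(l\le k).
\end{equation}
The next lemma uses two parts of the sum at two different scales, in the spirit of \cite{Kes}.

\begin{lemma}\label{lem:scales}
For $0\le k\le k_*$, we have $2^kq_m(b_k)\le C2^{-g(k)/3}$.
\end{lemma}

\begin{proof}
If $g(k)=0$, use \eqref{eq:h}. Otherwise $k\ge1$ and $l=\lfloor g(k)/3\rfloor\le k-1$. Write $S_m=A+B$ in law, with $A,B$ independent and compound Poisson, where the L\'evy measure of $A$ is the restriction of $(m/8)P_Y$ to $[-b_{k-1},b_{k-1}]$. The L\'evy measure of $B$ is at least $(m/8)P_Y$.

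Since $mP(|Y|>b_{k-1})\le4^{k-1}$, the integral of $\min(y^2/b_k^2,1)$ against either L\'evy measure is at least $(4^k-4^{k-1})/8$. By \eqref{eq:esseen}, each of $A$ and $B$ falls in any given interval of length $2b_k$ with probability at most $C2^{-k}$. Similarly, $P(|B|\le2b_l)\le C2^{-l}$. The variable $A$ is symmetric, with $EA^2\le\sigma_{k-1}^2$.

If $|A+B|\le b_k$, then $|A|>b_l$ or $|B|\le2b_l$. Conditioning on $A$ in the first case and on $B$ in the second,
$$
q_m(b_k)\le P(|A+B|\le b_k)\le C2^{-k}\big(\sigma_{k-1}^2/b_l^2+2^{-l}\big).
$$
By \eqref{eq:groups}, $\sigma_{k-1}/b_l=2^l\sigma_{k-1}/\sigma_l\le2^{2+2l-g(k)}\le4\cdot2^{-g(k)/3}$, and the claim follows.
\end{proof}

To a functional $\ell(V)=\sum_ic_iV(x_i)$, with finitely many terms, associate the function $f_\ell=\sum_ic_i(\I_{(-\infty,x_i]}-F(x_i))$. Say that a family $\LL$ of real functionals of this form has \emph{size} $w$ if there is a map $\tau:\LL\to[0,w^2]$ such that
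$$
\|f_\ell\|_2\le w,\qquad\|f_\ell-f_{\ell'}\|_2^2\le|\tau(\ell)-\tau(\ell')|\qquad(\ell,\ell'\in\LL).
$$
Say that a seminorm $\rho$ on $\mathcal D_0$ has \emph{cost} $w$ if $\rho(V)\le\sum_i\sup_{\ell\in\LL_i}|\ell(V)|$ for all $V$, with finitely many families $\LL_i$ whose sizes satisfy $\sum_iw_i^{3/4}\le w^{3/4}$. Both notions are upper bounds. Costs scale linearly, and their $3/4$-th powers add when seminorms are added.

\begin{lemma}\label{lem:cost}
For $m\ge1$, the seminorm $\|\cdot\|_{(m)}$ has cost $C/\sqrt m$. The seminorm $N_s$ has cost $C\sqrt s$.
\end{lemma}

\begin{proof}
We begin with three elementary cases, in which $\tau$ is $\pm F(y)$ plus a constant. The norm $\|\cdot\|_\infty$ has cost $1$. The seminorm $\sup_{y\in[x,x']}|V(y)-V(x_0)|$, where $x_0$ is either endpoint, has cost $(F(x')-F(x))^{1/2}$. Finally, treating $y\ge0$ and $y<0$ separately and using \eqref{eq:h},
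\begin{equation}\label{eq:tailcost}
\sup_{|y|\ge b}|V(y)|\quad\text{has cost }Ch(b)/\sqrt m,\qquad b\ge0.
\end{equation}
If $h(0)\le1$, then \eqref{eq:tailcost} with $b=0$ proves the claim for $\|\cdot\|_{(m)}$. Assume $h(0)>1$, and put $\rho_I(V)=\sup_{K\in\K_m}|\int_IV\,dK|$.

Partition the line into $\{|y|>b_0\}$ and, for each group with first index $k$ and last index $l$, a \emph{block} $\{b_l\le|y|\le b_k\}$ and a \emph{gap} $\{b_{l+1}<|y|<b_l\}$. The origin is added to the last gap. For $I=\{|y|>b_0\}$, the cost of $\rho_I$ is $C/\sqrt m$ by \eqref{eq:tailcost}. We show that, for the block and for the gap of a group, $\rho_I$ has cost
\begin{equation}\label{eq:target}
C\,2^lq_m(b_l)/\sqrt m.
\end{equation}
A gap has $|K|$-measure at most $4q_m(b_l)$, and $h(b_{l+1})\le2^{l+1}$. So for gaps the claim follows from \eqref{eq:tailcost}.

Consider the positive half $I=[b_l,b_k]$ of a block. Put $b=b_l$, $M=\lfloor b_k/b\rfloor$ and
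$$
J=\#\{1\le j\le M:X>jb\}.
$$
By symmetrization, and since $\sigma_k\le2\sigma_l$ within a group,
\begin{equation}\label{eq:J}
EJ^2\le\frac{E\min(X^2,b_k^2)}{b^2}\le\frac{2\sigma_k^2}{mb^2}\le\frac{8\cdot4^l}m.
\end{equation}
We compare $V\I_I$ with the interpolant $\widetilde V(y)=\sum_{j=1}^MV(jb)\Lambda(y/b-j)$.

\smallskip
\emph{The interpolation error.} The function $V\I_I-\widetilde V$ vanishes outside $[0,(M+1)b]$. On $[jb,(j+1)b]$ its absolute value is at most $2\rho_j(V)$, where
$$
\rho_0(V)=|V(b)|,\qquad\rho_M(V)=\sup_{y\ge Mb}|V(y)|,
$$
and $\rho_j(V)=\sup_{jb\le y\le(j+1)b}|V(y)-V(jb)|$ for $1\le j<M$. Hence, for $K\in\K_m$,
$$
\Big|\int(V\I_I-\widetilde V)\,dK\Big|\le4q_m(b)\sum_{j=0}^M\rho_j(V).
$$
The cost of $\rho_0$ is $P(J\ge1)^{1/2}\le(EJ^2)^{1/2}$, and that of $\rho_j$ is $P(J=j)^{1/2}$ for $1\le j\le M$. By H\"older's inequality,
$$
\sum_{j=1}^MP(J=j)^{3/8}\le(EJ^2)^{3/8}\Big(\sum_{j\ge1}j^{-6/5}\Big)^{5/8}.
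$$
So $\sum_j\rho_j$ has cost $C(EJ^2)^{1/2}$.

\smallskip
\emph{The interpolant.} Writing $\Lambda$ as a Fourier integral,
$$
\Big|\int\widetilde V\,dK\Big|=\Big|\int\widehat K(t)\kappa_b(t)\sum_{j=1}^MV(jb)e^{-\ii jbt}\,dt\Big|
\le\frac\pi2\,q_m(b)\sup_{0<u\le\pi}|\ell_u(V)|,
$$
where $\ell_u(V)=u^{-1}(1-e^{-\ii u})\sum_{j=1}^MV(jb)e^{\ii ju}$. Here we used periodicity, the fact that $V$ is real, and $|1-e^{-\ii u}|\ge2u/\pi$. Summing a geometric series shows that $-f_{\ell_u}(X)$ is the centred version of $J\psi(Ju)$, where $\psi(z)=(e^{\ii z}-1)/z$ and $\psi(0)=\ii$. For $z\ge0$ we have $|\psi(z)|+|\psi'(z)|\le C/(1+z)$. Thus, for $0\le z\le z'$,
$$
|\psi(z')-\psi(z)|^2\le\frac{C\min(1,z'-z)^2}{(1+z)^2}\le C\Big(\frac1{1+z}-\frac1{1+z'}\Big).
$$
It follows that the real parts of the $\ell_u$, and likewise their imaginary parts, form a family of size $C(EJ^2)^{1/2}$, with $\tau=CE[J^2/(1+Ju)]$.

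\smallskip
These two bounds and \eqref{eq:J} prove \eqref{eq:target} for the positive half of the block. The negative half is treated in the same way, with knots $-jb$ and $J=\#\{1\le j\le M:X\le-jb\}$.

By Lemma~\ref{lem:scales}, the quantity \eqref{eq:target} for group number $g$ is at most $C2^{-g/3}/\sqrt m$. Since $\sum_g2^{-g/4}<\infty$, the seminorm $\|\cdot\|_{(m)}$ has cost $C/\sqrt m$. Finally, monotonicity in $m$ gives
$$
N_s(V)\le\|V\|_\infty+\sum_{j\ge0:\,2^j<s}2^j\|V\|_{(2^j)}.
$$
The $j$-th term has cost $C2^{j/2}$, so the right side has cost $C\sqrt s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bridge}]
Take the families $\LL_i$ that Lemma~\ref{lem:cost} provides for $N_s$, with sizes $w_i>0$. Put $w=(\sum_iw_i^{3/4})^{4/3}\le C\sqrt s$, and note that $\sum_iw_i\le w$. The formula $W(f)=\int_0^1f(F^{-1}(u))\,d\B(u)$ defines an isonormal process on $L_0^2(F)$, and $\ell(\B_F)=W(f_\ell)$.

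In each of our families the coefficients and the number of evaluations are bounded. Both $\B_F$ and $V_a$ are continuous functions composed with $F$. The suprema below can therefore be taken over fixed countable subfamilies.

Cutting $[0,w_i^2]$ into equal intervals shows that $\{f_\ell:\ell\in\LL_i\}$ has a $uw_i$-net with at most $2u^{-2}$ points, for $0<u\le1$. Dudley's entropy bound and Gaussian concentration \citep[Corollary~2.2.8 and Proposition~A.2.1]{vdVW} give $\|\sup_{\LL_i}|W(f_\ell)|\|_{L^p}\le C\sqrt p\,w_i$. Summing over $i$ proves assertion 1.

For assertion 2 we project on the span of suitable nets, a device used for convex hulls by \cite{BKP}. Put $\eps_i=\eps(w/w_i)^{1/4}\ge\eps$, so that
$$
\sum_i\eps_i^{-3}=\eps^{-3},\qquad\sum_i\eps_iw_i=\eps w.
$$
For every $i$ with $\eps_i<1$, take an $\eps_iw_i$-net with at most $2\eps_i^{-2}\le2\eps_i^{-3}$ points. Together these nets span a space of dimension at most $2\eps^{-3}$. Let $\Pi$ be the orthogonal projection on this space, let $(e_j)$ be an orthonormal basis of it, and set $a=\sum_jW(e_j)e_j$. Then, for every functional $\ell$,
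$$
\ell(\B_F-V_a)=W(f_\ell-\Pi f_\ell),
$$
which proves the independence of $a$ and $\B_F-V_a$.

For every $i$, the set $\{f_\ell-\Pi f_\ell:\ell\in\LL_i\}$ lies in the ball of radius $\min(\eps_i,1)w_i$ and satisfies the same covering bound as before. Dudley's bound now gives
$$
E\sup_{\ell\in\LL_i}|\ell(\B_F-V_a)|\le Cw_i\int_0^{\min(\eps_i,1)}\sqrt{\log(e/u)}\,du\le C\eps_iw_i\sqrt{\log(e/\eps)}.
$$
Sum over $i$.
\end{proof}

From now on we write $r=s/n$.

\begin{proof}[Proof of Theorem~\ref{thm:dkw}]
Suppose first that $r\le1$. Use the construction \eqref{eq:mvz} and the quantile transformation, so that $\F_n=\U_n\circ F$ and
$$
\F_n-F=n^{-1/2}\B_F+v_n\circ F.
$$
By \eqref{eq:mvz}, $\|\omega_{v_n}(t)\|_{L^p}\le C(p+\log(nt))/n$ for $t\ge1/n$ and $p\ge1$. Proposition~\ref{prop:crude} gives
\begin{equation}\label{eq:kmt}
\|N_s(v_n\circ F)\|_{L^p}\le Cr\big(p+\log(1/r)\big).
\end{equation}
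By Propositions~\ref{prop:det} and \ref{prop:bridge},
$$
\|\Delta_{n,s}\|_{L^p}\le C\big(\sqrt{pr}+pr+r\log(1/r)\big),
$$
which is at most $C\sqrt{pr}$ when $pr\le1$. When $pr>1$, and in particular when $r>1$, we have $\Delta_{n,s}\le1\le\sqrt{pr}$. Thus $\|\Delta_{n,s}\|_{L^p}\le C\sqrt{pr}$ in all cases. Expanding the exponential gives $E\exp(c_0\Delta_{n,s}^2/r)\le2$ for a small absolute $c_0$, and Markov's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Keep the preceding construction, and let $(\U_n',\B',v_n')$ be an independent copy of $(\U_n,\B,v_n)$. As in \cite{CM}, realize the bootstrap as $\F_n^b=\U_n'\circ\F_n$. Then
$$
\F_n^b-\F_n=n^{-1/2}\B'_F+v^b\circ F,\qquad v^b=v_n'\circ\U_n+n^{-1/2}(\B'\circ\U_n-\B').
$$
Fix $t\ge1/n$ and put $\xi=\omega_{\U_n-\mathrm{id}}(t)$. Since $E\omega_\B(t)\le C\sqrt t$, inequality \eqref{eq:mvz} gives $E\xi\le C\sqrt{t/n}\le Ct$. If $u$ is within $t$ of an endpoint of $[0,1]$, then $|\U_n(u)-u|\le\xi$, so $\U_n(u)$ is within $t+\xi$ of the same endpoint. By Brownian scaling and time reversal, the H\"older constant of order $1/4$ of $\B'$, on the points within distance $T$ of a given endpoint, has mean at most $CT^{1/4}$. Conditioning on $\U_n$ and using Jensen's inequality,
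$$
E\omega_{v^b}(t)\le C\,E\Big[\frac{\log(en(t+\xi))}n+\frac{(t+\xi)^{1/4}\xi^{1/4}}{\sqrt n}\Big]\le Ct^{3/8}n^{-5/8}.
$$
Proposition~\ref{prop:crude} therefore gives
\begin{equation}\label{eq:kmtb}
E\,N_s(v^b\circ F)\le Cr^{5/8}\sum_{k\ge0}2^{-k/4}\le Cr^{5/8}.
\end{equation}

Let $a$ and $a'$ be given by Proposition~\ref{prop:bridge} for $\B$ and $\B'$, with $\eps=r^{1/8}$. Apply assertion 3 of Proposition~\ref{prop:det} to $G=\F_n$ with the function $a/\sqrt n$, and to $G=\F_n^b$ with the function $(a+a')/\sqrt n$. Since $E\|a\|_2^2\le2\eps^{-3}$, the bounds \eqref{eq:kmt} and \eqref{eq:kmtb} give, in both cases,
\begin{align*}
E\sup_\theta\|G_\theta-F_\theta-L'_\theta(G-F)\|_\infty
&\le C\Big(r\eps^{-3}+\eps\sqrt{r\log(e/\eps)}+r\log(e/r)+r^{5/8}\Big)\\
&\le Cr^{3/5}.
\end{align*}
So $\F_{n,\theta}-F_\theta$ and $\F^b_{n,\theta}-\F_{n,\theta}$ differ from $L'_\theta(\F_n-F)$ and $L'_\theta(\F_n^b-\F_n)$, respectively, by at most $Cr^{3/5}$ in expected supremum. By assertion 1 of Proposition~\ref{prop:det}, \eqref{eq:kmt} and \eqref{eq:kmtb}, the latter processes differ from $n^{-1/2}L'_\theta(\B_F)$ and $n^{-1/2}L'_\theta(\B'_F)$ by at most $Cr^{3/5}$ in the same sense. Divide by $\sqrt r$.
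\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $F=\CC$, $y_0=\sqrt3(s-1)$ and $p=\CC(-y_0)=\pi^{-1}\arctan(1/y_0)$. Since $\pi x/6\le\arctan(x/\sqrt3)\le x/\sqrt3$ on $[0,1]$, we have $1/6\le sp\le1/2$. Put $a_0=\I_{(-\infty,-y_0)}-\I_{(y_0,\infty)}$. It is centred, and $\|a_0\|_2^2=2p\le1/s$.

In the notation of \eqref{eq:cov}, $f_{\mu,0}(y)=s\,\CC(-y/(s-1))$, and $f_{\iota,0}$ equals $\I_{(-\infty,0]}$ plus a constant. As $\CC(\sqrt3)=5/6$,
$$
\int f_{\mu,0}\,a_0\,d\CC\ \ge\ \int(f_{\mu,0}-f_{\iota,0})\,a_0\,d\CC\ \ge\ \frac23sp-p\ \ge\ \frac{sp}6\ \ge\ \frac1{36}.
$$
The Cauchy--Schwarz inequality and \eqref{eq:cov} prove assertion 1.

For assertion 2, let $\eps=u\sqrt r$, $a=\eps a_0$ and $G=\CC+V_a$. This is a continuous CDF, with $G(0)=1/2+\eps p\ge\CC_\mu(0)$ and $s\|a\|_2^2\le\eps^2$. Since $L'_\mu(V_a)(0)=\int f_{\mu,0}\,a\,d\CC$, inequality \eqref{eq:bessel} gives
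$$
G_\mu(0)-G(0)\ge\eps/36-\eps^2\ge\eps/72.
$$
Finally, $n\|a\|_2^2\le u^2$, so the total variation distance is at most
$\frac12((1+\|a\|_2^2)^n-1)^{1/2}\le\frac12(e^{u^2}-1)^{1/2}\le u$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
We have $|T_\PP(\F_n)-T_\PP(F)|\le2\Delta_{n,s}$, and Theorem~\ref{thm:dkw} gives $P(2\Delta_{n,s}>z_\alpha\sqrt r)\le\alpha$. This proves assertion 1.

If $k=\lceil\log_2s\rceil$, then $\Delta_{n,s}\le\Delta_{n,2^k}$ and $2^k\le2s$. A false rejection in assertion 2 thus requires $2\Delta_{n,2^k}>z_{\alpha_{2^k}}\sqrt{2^k/n}$ for some $k\ge0$. This has probability at most $\sum_k\alpha_{2^k}=\alpha$. Under an alternative, $T_{\PP_s}(F)>0$ for some fixed $s$, and $\Delta_{n,s}\to0$ in probability, which gives consistency.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boot}]
Let $\Phi$ be the CDF of $Z$. We first show that $\Phi$ is Lipschitz on $[\gamma/2,\infty)$, with a constant $A$ depending only on $\gamma$. With $a$ as in Proposition~\ref{prop:bridge}, Proposition~\ref{prop:det} gives
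$$
Z\le2\|a\|_2+2s^{-1/2}N_s(\B_F-V_a),
$$
and the two terms are independent. Choose $\eps$, depending only on $\gamma$, so that the second term is at most $\gamma/8$ with probability at least $1/2$. The first term is twice the norm of a standard Gaussian vector of dimension at most $2\eps^{-3}$. Hence $\Phi(\gamma/4)\ge c_\gamma>0$.

The variable $Z$ is a continuous convex function of $\B\in C[0,1]$, and Gaussian measures are log-concave \citep{Bor}. So $\log\Phi$ is concave, and its slopes on $[\gamma/2,\infty)$ are at most $A=4\gamma^{-1}\log(1/c_\gamma)$. Since $\Phi\le1$, the slopes of $\Phi$ obey the same bound.

Put $\zeta=r^{1/30}$. By enlarging $C_\gamma$, we may assume $\zeta\le\gamma/2$ in assertions 1 and 2. Define $R$ like $R^b$, with $(\F_n,F)$ in place of $(\F_n^b,\F_n)$, and define $Z'$ like $Z$, with $\B'$ in place of $\B$. Theorem~\ref{thm:gauss} gives $E|R-Z|+E|R^b-Z'|\le C\zeta^3$. Write $P^b$ for probability conditional on the sample. By Markov's inequality, there is an event $\Omega$ of probability at least $1-C\zeta$ on which
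$$
|R-Z|\le\zeta,\qquad P^b(|R^b-Z'|>\zeta)\le\zeta.
$$
As $Z'$ is independent of the sample, on $\Omega$ we have
\begin{equation}\label{eq:sandwich}
\Phi(y-\zeta)-\zeta\le P^b(R^b\le y)\le\Phi(y+\zeta)+\zeta,\qquad y\in\R.
\end{equation}

Let $\widehat c=\max(c_{\alpha,n},\gamma)$. On $\Omega$, inequality \eqref{eq:sandwich} and the Lipschitz bound give $\Phi(\widehat c-\zeta)\ge1-\alpha-(2A+1)\zeta$. Under $\mathcal H_0$ we have $\sqrt{n/s}\,T_\PP(\F_n)\le R$, so a rejection on $\Omega$ implies $Z>\widehat c-\zeta$. Consequently
$$
Z>\gamma/2\qquad\text{and}\qquad\Phi(Z)\ge1-\alpha-(2A+1)\zeta.
$$
Since $\Phi$ is continuous on $(\gamma/2,\infty)$, this event has probability at most $\alpha+(2A+1)\zeta$. Assertion 1 follows.

In assertion 2, $\sqrt{n/s}\,T_\PP(\F_n)=R$, and only the lower bound remains to be proved. We may assume $\zeta<\alpha$. Since $\Phi(\gamma)\le1-\alpha$, there is $z\ge\gamma$ with $\Phi(z)=1-\alpha+\zeta$. By \eqref{eq:sandwich}, $\widehat c\le z+\zeta$ on $\Omega$. The test therefore rejects on $\Omega\cap\{Z>z+2\zeta\}$, an event of probability at least $\alpha-(2A+1+C)\zeta$.

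Finally, Theorem~\ref{thm:dkw} applied to the distribution $\F_n$ gives $c_{\alpha,n}\le z_\alpha$ for every sample. Assertion 3 now follows as in Proposition~\ref{prop:free}.
\end{proof}

\end{document}
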